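\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\STr}{STr}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SDet}{SDet}
\begin{document}

\title{The Andreev--Altshuler Formula by Counting:\\ A Short Proof for the Lattice $\sigma$-Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Andreev and Altshuler expressed the oscillating part of the two-level correlator of a disordered grain through the spectral determinant of the diffusion operator. We derive their formula from the supersymmetric $\sigma$-model by one argument that covers the three symmetry classes and the parametric correlator. At every stationary point the Hessian has at most three eigenvalues per diffusion mode, and a single count gives their multiplicities. On any fixed finite lattice we prove error bounds uniform in the ratio of the frequency $s$ to the conductance $g$, for $\ln s\ll g$ and perturbation strength $x^2\le s$. As in the original work, the $\sigma$-model is taken as the starting point. Uniformity in the lattice spacing is not claimed.
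\end{abstract}

\maketitle

The levels of a small disordered conductor obey random matrix statistics only over a limited range of energies. Two scales determine this range: the mean level spacing $\Delta$, and the Thouless energy $g\Delta$, which is the inverse time of diffusion across the sample. Let $0=\epsilon_0<\epsilon_1\le\epsilon_2\le\dots$ be the eigenvalues of the diffusion operator in units of $\Delta$. The dimensionless conductance is $g=\epsilon_1/\pi^2$, and in a good metal it is large.

Let $R(s,x)$ be the connected correlator, in units of $\Delta^{-2}$, of two densities of states. Their energies differ by $s\Delta$, and their Hamiltonians differ by a perturbation of dimensionless strength $x$. We use the conventions of Ref.~\cite{AA}; in particular $\Delta$ counts both members of a Kramers doublet. For random matrices of the unitary (u), orthogonal (o) and symplectic (s) classes, at $x=0$ and $s>0$, one has \cite{Mehta}
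\begin{equation}
R^{\rm u}=-f^2,\qquad R^{\rm o}=-f^2-f'\!\int_z^\infty\! f,\qquad
R^{\rm s}=-f^2+f'\!\int_0^z\! f,
\label{dyson}
\end{equation}
where $f(z)=\sin z/z$ and $z=\pi s$. Efetov obtained these functions from the spatially uniform $\sigma$-model \cite{Efetov}.

At finite $g$, Altshuler and Shklovskii \cite{AS} found the smooth part of the correlator,
\begin{equation}
R_{\rm p}=\Re\sum_\mu\frac{1}{\alpha\pi^2{\cal E}_\mu^2},\qquad
{\cal E}_\mu=\epsilon_\mu-is+x^2,
\label{pert}
\end{equation}
with $\alpha=2$ for (u) and $\alpha=1$ for (o) and (s). Kravtsov and Mirlin \cite{KrM} found the full first correction to Eq.~(\ref{dyson}) for $s\ll g$. Andreev and Altshuler \cite{AA,ASA} discovered that the oscillations come from additional stationary points of the $\sigma$-model. For $s,g\gg1$ and any ratio $s/g$ their result is
\begin{subequations}
\label{AAformula}
\begin{align}
R^{\rm u}_{\rm osc}&=\frac{\cos2\pi s}{2\pi^2y^2}\,P,\\
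R^{\rm o}_{\rm osc}&=\frac{\cos2\pi s}{2\pi^4y^4}\,P^2,\\
R^{\rm s}_{\rm osc}&=\frac{\cos\pi s}{2y}\,P^{1/2}+\frac{\cos2\pi s}{2\pi^4y^4}\,P^2,
\end{align}
\end{subequations}
where
\begin{equation}
y^2=s^2+x^4,\qquad P=\prod_{\mu\ne0}\frac{\epsilon_\mu^2}{|{\cal E}_\mu|^2}.
\end{equation}
We have corrected the preprint of Ref.~\cite{AA}. There the $\cos2\pi s$ terms of (o) and (s) carry a minus sign, and the last line has $P$ and $y^2$ in place of $P^{1/2}$ and $y^4$. That sign and that power of $y$ contradict Eq.~(\ref{dyson}), and the square root already appears in Ref.~\cite{KaM}.

The original derivation expands the action in the entries of an explicit supermatrix. It is displayed for the unitary class and outlined for the other two. Semiclassical derivations \cite{BK,MHABH} rest on assumptions about sums over periodic orbits. The most economical treatment of all three classes at finite $g$ that we know is the replica calculation of Kamenev and M\'ezard \cite{KaM}, done at $x=0$; Yurkevich and Lerner \cite{YL} gave a parallel one for $g=\infty$. It needs the mode counts and coset volumes of each class for every number of replicas, followed by a formal continuation to zero replicas.

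In this Letter we show that the whole dependence on $s$, $x$ and the grain follows from one quadratic form, Eq.~(\ref{hess}), and one count, Eq.~(\ref{count}). The massive fluctuations are never parametrized, and there is no replica limit. What remains are numerical constants, each an integral over at most four Grassmann variables. The stationary points are those of Ref.~\cite{AA}. Viewing them as products of two cosets, and sorting the fluctuations into three kinds, are ideas of Refs.~\cite{KaM,YL}, which we carry over to the supersymmetric model. The last part of the proof bounds the errors, which those calculations leave unestimated.

To have a well-defined integral we put the model on a connected lattice of $N\ge2$ sites. A bar denotes the average over sites. The diffusion operator is given by couplings $\gamma_{ij}\ge0$ through
\[
\sum_{i<j}\gamma_{ij}(h_i-h_j)^2=\sum_\mu\epsilon_\mu h_\mu^2,\qquad
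h_j=\sum_\mu\phi_\mu(j)h_\mu,\qquad \overline{\phi_\mu\phi_\nu}=\delta_{\mu\nu}.
\]

\medskip\noindent
{\bf Theorem.} {\it Fix $N$ and the ratios $\gamma_{ij}/g$, and let $R$ be the $\sigma$-model correlator (\ref{R}) below. There are constants $c,l_0>0$ such that for every $l$, uniformly in $g\ge1$, $s\ge1$ and $0\le x^2\le s$,
\begin{equation}
R=\Re\Big[a_0+\sum_{n>0}a_ne^{i\pi\alpha ns}\Big]+O\big(s^{-l}+s^{l_0}e^{-cg}\big),
\label{thm}
\end{equation}
where $\Re a_0=R_{\rm p}+O(s^{-3})$ and, for $n>0$,
\begin{equation}
a_n=\Big(\frac{P}{y^2}\Big)^{\alpha n^2/2}\Big[c_n+O\Big(\frac1s+\frac1g\Big)\Big].
\label{an}
\end{equation}
The terms that occur and their constants are
\[
{\rm (u)}\ \ c_1=\frac1{2\pi^2};\qquad
{\rm (o)}\ \ c_2=\frac1{2\pi^4};\qquad
{\rm (s)}\ \ c_1=\frac12,\ \ c_2=\frac1{2\pi^4}.
\]
The amplitudes do not oscillate: for each $j$, $(s\partial_s)^ja_n$ is $O(s^{-2})$ if $n=0$ and $O((P/y^2)^{\alpha n^2/2})$ otherwise.}
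\medskip

This is Eq.~(\ref{AAformula}) with error terms. The range includes $x=0$ and the case $x^2\sim1$ of Ref.~\cite{AA}. It covers $s\ll g$, $s\sim g$ and $s\gg g$, and the last term of Eq.~(\ref{thm}) is negligible for $\ln s\ll g$. The final assertion gives each harmonic a meaning even when it is smaller than the corrections to $R_{\rm p}$. Since $\partial_s^2\ln{\cal E}_\mu={\cal E}_\mu^{-2}$, the relation of Ref.~\cite{AA} between the smooth and oscillating parts, $R_{\rm p}=-(2\alpha\pi^2)^{-1}\partial_s^2\ln(P/y^2)$, follows at once.

We begin the proof by recalling the model \cite{Efetov,Zirnbauer}. Each site carries a supermatrix $Q=T\Lambda T^{-1}$, where $\Lambda=\pm1$ on the retarded and advanced halves of the space. Each half has $2/\alpha$ fermionic ($f$) and $2/\alpha$ bosonic ($b$) directions. The matrix $k$ is $+1$ on the former and $-1$ on the latter, and $\STr=\tr_f-\tr_b$. For (u), $T\in{\rm GL}(2|2)$; the $8\times8$ matrix of Ref.~\cite{AA} consists of two copies of ours. For (o) and (s), $T$ preserves an orthosymplectic form for which $\Lambda$ is self-adjoint. On the $f$ directions this form is antisymmetric for (o) and symmetric for (s).

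Setting the Grassmann variables to zero leaves the {\it numerical part} $(Q^f,Q^b)$ of $Q$. The block $Q^f$ runs over the traceless Hermitian involutions, with complex (u), quaternion (o) or real (s) entries. The block $Q^b$ runs over the involutions with $\Lambda Q^b$ Hermitian and positive, with complex, real or quaternion entries respectively. The corresponding real group $G_0$ of numerical matrices $T$ acts transitively on these pairs.

Put $\str=-(\pi\alpha/4)\STr$. On the lattice the action of Ref.~\cite{AA} is $F=A-isB+x^2C$, with
\begin{equation}
A=\sum_{i<j}\gamma_{ij}\str Q_iQ_j,\qquad
B=\overline{\str\Lambda Q},\qquad
C=\tfrac14\,\overline{\str(\Lambda Q)^2},
\label{action}
\end{equation}
and the correlator is
\begin{equation}
R=\Re\int\prod_jdQ_j\,(q-1)^2e^{-F},\qquad
q=\frac\alpha8\,\overline{\STr k\Lambda Q},
\label{R}
\end{equation}
where $s$ means $s+i0$. This is the usual $\Re\langle q^2\rangle-1$, rewritten with the standard identities $\langle1\rangle=\langle q\rangle=1$ for the normalization and the mean density \cite{Efetov}. Near any point $Q_0$ we can write $Q=Q_0e^W$, where $W$ is a generator of the group that anticommutes with $Q_0$. The invariant measure $dQ$ reduces at $W=0$ to the flat measure normalized by
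\begin{equation}
\int dW\,e^{-\str W^2/2}=1.
\label{norm}
\end{equation}
We normalize measures on subspaces and submanifolds by the same rule.

As shown at the end, only uniform configurations $Q_0$ that commute with $\Lambda$ contribute. For a numerical point of this kind, $\sigma=\Lambda Q_0$ is an involution. Its $b$ block is positive and hence equals $1$. Since $\tr Q_0^f=0$, the eigenvalue $-1$ of $\sigma$ has the same multiplicity $n\le2/\alpha$ in the retarded and in the advanced half. For (o) the quaternion structure makes $n$ even. This gives $n=0$ and the values listed in the theorem. For each $n$ there is one orbit ${\cal O}_n$ of the rotations commuting with $\Lambda$. These rotations preserve $F$, so on the whole orbit $F=-is\str\sigma=-i\pi\alpha ns$.

Now put $Q_j=Q_0e^{W_j}$. Then $Q_iQ_j=e^{-W_i}e^{W_j}$ and $\Lambda Q_j=\sigma e^{W_j}$. The linear terms in Eq.~(\ref{action}) vanish because $W$ anticommutes with $Q_0$, and the quadratic term is
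\begin{equation}
\frac12\sum_\mu\str\Big[\epsilon_\mu W_\mu^2-is\,\sigma W_\mu^2
+\frac{x^2}2\big(W_\mu^2+\sigma W_\mu\sigma W_\mu\big)\Big].
\label{hess}
\end{equation}
Split $W=W^++W^-+W^0$, where $\sigma W^\pm=W^\pm\sigma=\pm W^\pm$ and $W^0$ anticommutes with $\sigma$. This diagonalizes Eq.~(\ref{hess}). The eigenvalues on the three parts are ${\cal E}_\mu$, ${\cal E}^*_\mu$ and $\epsilon_\mu$.

Define the multiplicity of a part as its number of commuting variables minus its number of anticommuting ones. The matrix $W$ is determined by its block mapping one eigenspace of $Q_0$ to the other, and this block is arbitrary. For (u) the opposite block is independent, which gives the factor $\alpha$ below. Each eigenspace of $Q_0$ has equally many $f$ and $b$ directions, and $\sigma=-1$ on exactly $n$ of them, all fermionic. So the excess of $f$ over $b$ directions is $n$ where $\sigma=-1$, and $-n$ where $\sigma=1$. The multiplicity of a rectangular block is the product of the excesses of its rows and of its columns. Hence $W^+$, $W^-$ and $W^0$ have multiplicities
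\begin{equation}
m,\quad m,\quad -2m,\qquad\text{where } m=\alpha n^2 .
\label{count}
\end{equation}

By Eq.~(\ref{norm}), an eigenvalue ${\cal E}$ of multiplicity $m$ contributes ${\cal E}^{-m/2}$, on the principal branch. The uniform component of $W^0$ commutes with $\Lambda$, so it is the direction along ${\cal O}_n$, and we integrate over it exactly. The other components give
\begin{equation}
\prod_\mu|{\cal E}_\mu|^{-m}\prod_{\mu\ne0}\epsilon_\mu^{m}=\Big(\frac P{y^2}\Big)^{m/2}
\label{det}
\end{equation}
at every point of the orbit. This is Eq.~(\ref{an}) for all three classes, with the pure numbers $c_n=\int_{{\cal O}_n}(q-1)^2$.

For $n=0$ the orbit is the single point $\Lambda$, and Eq.~(\ref{det}) equals $1$. To leading order
\[
q-1=\frac1{4\pi}\sum_\mu\str\big[(W^{bb}_\mu)^2-(W^{ff}_\mu)^2\big].
\]
Each of the two terms is a sum of $4/\alpha$ squares of Gaussian variables of variance $1/{\cal E}_\mu$. The means cancel. The variances add up to $(4\pi)^{-2}(8/\alpha)\sum_\mu2/{\cal E}_\mu^2$, which gives Eq.~(\ref{pert}).

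We turn to the constants. On ${\cal O}_n$ we have $\Lambda Q={\rm diag}(1-2\Pi,1-2\Pi')$. Here $\Pi$ and $\Pi'$ run independently over the manifold ${\cal M}$ of rotated images of a projector on $n$ fermionic directions. Put $u=\tr\Pi_{bb}=\tr\Pi_{ff}-n$, so that $q-1=-\frac\alpha2(n+u+u')$. We shall see that $\int_{\cal M}1=0$ for $n>0$. Only the cross term survives, and
\begin{equation}
c_n=\frac{\alpha^2}2\Big(\int_{\cal M}u\Big)^2 .
\label{cn}
\end{equation}
The quadratic form that normalizes the measure on ${\cal M}$ is $\str W^2=\pi\alpha\STr(d\Pi)^2$.

In the three $\cos2\pi s$ terms $n=2/\alpha$, and ${\cal M}$ has only Grassmann coordinates:
\[
\Pi=\binom{1}{Z}(1+X)^{-1}\,(1,\ \tilde Z),\qquad X=\tilde ZZ,\qquad u=-\tr X+\tr X^2 .
\]
Here $Z$ is an $n\times n$ Grassmann matrix, and $\tilde Z$ is its adjoint, or an independent variable for (u). A rotation acts by $Z'=(T_{bf}+T_{bb}Z)(T_{ff}+T_{fb}Z)^{-1}$, so that
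\[
dZ'=(T_{bb}-Z'T_{fb})\,dZ\,(T_{ff}+T_{fb}Z)^{-1}.
\]
The Berezinian is $(\SDet T)^n$, and an independent $\tilde Z$ contributes the inverse factor. Rotations with $\SDet T=1$ act transitively, so the invariant measure is the flat one. Thus $\int1=0$, and the normalization reads $\int e^{-\pi\alpha\tr X}=1$.

In the unitary class $X^2=0$. The normalization gives $\int u=1/2\pi$, and $c_1=1/2\pi^2$.

In the two time-reversal invariant classes $Z$ has four entries, and the normalization gives $\int(\tr X)^2=2/\pi^2$. For (o), $X$ is self-adjoint for a two-dimensional symplectic form. It is therefore a scalar matrix, and $\tr X^2=\frac12(\tr X)^2$. For (s), $X_{ab}=\xi_a\eta_b+\xi_b\eta_a$, where $\xi,\eta$ are the rows of $Z$, and $\tr X^2=-4\xi_1\eta_1\xi_2\eta_2=-\frac12(\tr X)^2$. So $\int u=\pm1/\pi^2$, and $c_2=1/2\pi^4$ in both classes.

For the symplectic term with $n=1$, $\Pi$ projects on a unit vector $(r\cos\theta,r\sin\theta,\xi,\eta)$, with $r^2+\xi\eta=1$ and $\theta$ taken modulo $\pi$. Hence $u=r^2-1=-\xi\eta$. The invariant measure $\delta(r^2+\xi\eta-1)\,r\,dr\,d\theta\,d\xi\,d\eta$ is proportional to $d\theta\,d\xi\,d\eta$, so again $\int1=0$. The Gaussian in Eq.~(\ref{norm}) is $e^{-\pi(\theta^2+\xi\eta)}$, which fixes $\int d\xi\,d\eta\,\xi\eta=-1/\pi$. Therefore $\int u=1$ and $c_1=1/2$.

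The formula is now derived, and it remains to bound the errors. We use the stationary phase theorem in the following form \cite{Hormander}. Let $\Phi(z,t)$ be smooth, with $t$ in a compact set and $\Re\Phi\ge0$. Suppose that at $z=0$ both $\Phi$ and $\partial_z\Phi$ vanish and the Hessian is invertible. If $h$ is smooth and supported close enough to $z=0$, then Gaussian perturbation theory gives the asymptotic expansion of $\int he^{-\lambda\Phi}dz$ as $\lambda\to\infty$, uniformly in $t$. The same holds with Grassmann variables, the sign condition being imposed on the numerical part, since expanding in them gives a finite sum of such integrals (compare Ref.~\cite{Zakharevich}). It also holds for $t$-derivatives, which bring down factors $O(\lambda z^2)$ of order one.

Near ${\cal O}_n$ we separate a uniform rotation, as in Ref.~\cite{KrM}:
\[
Q_j=Ue^{-w_0/2}\,Q_0e^{v_j+w_j}\,e^{w_0/2}U^{-1},\qquad \bar v=\bar w=0 .
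\]
Here $U$ moves $Q_0$ along the orbit, $v$ is of type $W^0$, and $w_0,w$ are of type $W^++W^-$. These are local coordinates. The action does not depend on $U$, and $A$ does not depend on $w_0$. On numerical configurations
\begin{equation}
A\ge0,\qquad C=\frac{\pi\alpha}{32}\,\overline{\|[\Lambda,Q]\|^2}\ge0,
\label{pos}
\end{equation}
where $\|\cdot\|$ is the Hilbert--Schmidt norm, and $A=0$ only if $Q$ is uniform. We apply the theorem twice, to the stiffer variables first.

If $s\le g$, integrate first over $(v,w)$ with $\lambda=g$. For every $w_0$ the point $v=w=0$ is stationary, because $\bar v=\bar w=0$. Near the orbit it minimizes $\Re F$, since the Hessian of $A/g$ is positive, that of $C$ is nonnegative on the orbit, and $x^2\le g$. Then integrate over $w_0$ with $\lambda=s$.

If $s\ge g$, integrate first over $(w_0,w)$ with $\lambda=s$. For every $v$ the point $w_0=w=0$ is stationary, because conjugation by $\Lambda$ preserves $A$, $B$, $C$ and reverses exactly these variables. It minimizes $\Re F$, since $C$ vanishes there and $A/g$ has a positive Hessian in $w$. At this point $B=\pi\alpha n$ for all $v$. Then integrate $e^{-A}$ over $v$ with $\lambda=g$.

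At each of these steps the ratios of parameters that enter $\Phi$ lie in a compact set. By Eq.~(\ref{hess}) the Hessian is invertible on that set. The Gaussian factors multiply to Eq.~(\ref{det}), with relative corrections $O(1/s+1/g)$. Define $a_ne^{i\pi\alpha ns}$ as the integral with a smooth cutoff around ${\cal O}_n$; then $a_0$ and $a_n$ are as stated. Each derivative $s\partial_s$ inserts $is(B-\pi\alpha n)$. This is $s$ times a function vanishing to second order at $w_0=w=0$, so it does not change the order of magnitude.

Finally we discard the rest of the domain. Write $Q_j=T_j\Lambda e^{\zeta_j}T_j^{-1}$, with $T_j\in G_0$ and $\zeta_j$ containing only Grassmann entries, and integrate over the $\zeta_j$. What is left is an ordinary integral of $p\,e^{-F}$ over numerical configurations, where $p$ is a polynomial in $g$, $s$, $x^2$ and the entries of $T_j^{\pm1}$. Put
\[
\rho=\|\bar Q\|\ge1,\qquad \kappa=\|[\Lambda,\bar Q]\|/\rho .
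\]
Positivity of $\Lambda Q_j^b$ gives $\|Q_j\|=O(\rho)$, so $p$ and the volume grow polynomially with $\rho$. Fix a small $\delta$ and split the domain smoothly into the regions $\kappa>\delta$ and $\kappa<2\delta$.

For $\kappa>\delta$ we integrate by parts along uniform rotations. Let $D_a$ be the vector fields $Q_j\mapsto[Y_a,Q_j]$, where the $Y_a$ form a basis of generators of $G_0$. They preserve $A$ and the measure. Since $D_aB=\str Y_a[\bar Q,\Lambda]$ and $[\bar Q,\Lambda]$ is itself a generator, $\sum_a(D_aB)^2$ is of order $\rho^2$. The operator
\[
L=\frac{\sum_a(D_aB)D_a}{is\sum_a(D_aB)^2}
\]
leaves $e^{isB}$ unchanged. All $D$-derivatives of $C$ are $O(\rho^2)$, while $C\ge{\rm const}\cdot\rho^2$ by Eq.~(\ref{pos}) and convexity. So the $D$-derivatives of $e^{-x^2C}$ are bounded uniformly in $x$. Those of the cutoff are bounded too, and $D_a$ does not raise the degree of $p$. Each integration by parts with $L$ therefore gains a factor $O(1/s\rho)$.

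The powers of $g$ in $p$ cost nothing here. Where $A>\delta g$ they are absorbed by $e^{-A}$. Elsewhere, rescale by $g^{-1/2}$ the coordinates transverse to the uniform configurations. This removes those powers, since $A$ vanishes there to second order. Its Berezinian is $1$, since equally many of these coordinates commute and anticommute. Thus the limit $s+i0$ exists, also at $x=0$, and the region contributes $O(s^{-l})$ for every $l$.

For $\kappa<2\delta$ we use the identity
\[
\|[\Lambda,\bar Q^b]\|^2=2\|\bar Q^b\|^2-\frac2{N^2}\sum_{i,j}\tr Q_i^bQ_j^b .
\]
With $H_j=\Lambda Q_j^b$ we have $\tr Q_i^bQ_j^b=\|H_i^{-1/2}H_j^{1/2}\|^2$. This is $O(1+A/g)$ for neighboring sites, and it is submultiplicative along paths. For small $\delta$ it follows that $\rho^2=O((1+A/g)^N)$. Hence the part of the region with $A>\delta g$ contributes $O(s^{l_0}e^{-cg})$. On the part with $A<2\delta g$, the $Q_j$ are bounded, nearly equal, and nearly commute with $\Lambda$. For small $\delta$ this part lies in the neighborhoods of the orbits ${\cal O}_n$ treated above. The theorem is proved.

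We close with three remarks.

1) By Eq.~(\ref{det}), one integer $m$ fixes both the decay of a harmonic and its power of $P$. The Andreev--Altshuler formula is thus a substitution rule: in the leading amplitude of each harmonic of Eq.~(\ref{dyson}), replace $1/s^2$ by $P/y^2$. We did not use Eq.~(\ref{dyson}), so its expansion at large $s$ is an independent check of all four constants. A reader who accepts Efetov's solution of the uniform model can instead take the $c_n$ from it and omit the integrals over ${\cal M}$.

2) The lattice enters Eqs.~(\ref{hess})--(\ref{cn}) only through the numbers $\epsilon_\mu$. That part of the argument applies unchanged to the continuum model, at the formal level of Ref.~\cite{AA}. For a cubic grain in $d$ dimensions, the lattice eigenvalues tend to the continuum ones and exceed a fixed multiple of them. So $P$ tends to the continuum determinant as the lattice is refined, for $x=0$ and $d<4$, and for any $x$ if $d=1$. For $x\ne0$ and $d\ge2$ the product itself needs a cutoff, because $\sum_{\mu\ne0}1/\epsilon_\mu$ diverges.

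3) The constants in our error bounds depend on the lattice, so the limit $g\to\infty$ is taken before the lattice is refined. The passage from the random potential to the $\sigma$-model is an input here, as it is in Ref.~\cite{AA}. For the unitary class, a lattice $\sigma$-model has been obtained rigorously from block band matrices in Ref.~\cite{Shcherbina}.

\end{document}
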